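# Asymptotic sufficiency of ranks for copula inference with smooth marginals

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* copula models; kernel smoothing; Pólya tree; rank likelihood; sufficiency.

*MSC 2020:* Primary 62H05; secondary 62B15, 62G20.

*Abstract:* Inference on a copula begins either by ranking each variable or by smoothing its marginal distribution. We study whether ranking discards information when the marginals are unknown but smooth. Let the marginal densities range over a small ball of functions on the real line with $s\ge1$ bounded derivatives, and let the copula density satisfy a local Hölder condition of order $\beta\le1$. If $\beta>(4s+1)/(4s+3)$, the ranks are asymptotically sufficient in total variation, uniformly in the copula, once the marginals are averaged over a suitable prior. In every decision problem about the copula with bounded loss, a randomized rank procedure then does asymptotically as well as any given procedure does at its least favourable marginals. If $\beta<(4s+1)/(4s+3)$, sufficiency fails under every prior on the marginals. If $s\ge2$ and $\beta<(2s-1)/(2s+2)$, there are departures from independence that no rank test can detect, but that a test using the smoothness of the marginals detects consistently.

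## 1. INTRODUCTION

The copula $C$ of a random vector $(X_1,\dots,X_d)$ with continuous marginals $F_1,\dots,F_d$ is the distribution of $(F_1(X_1),\dots,F_d(X_d))$. Since the marginals are unknown, inference on $C$ needs a first stage that removes them, and two practices coexist. One keeps only the ranks, as in Deheuvels (1979) and Genest, Ghoudi & Rivest (1995). The other fits smooth marginals, by kernels in Fermanian & Scaillet (2003) or by sieves in Chen, Fan & Tsyrennikov (2006).

Chen & Huang (2007) compared the two practices for a two-stage kernel estimator with twice differentiable marginal densities. They found that, in the interior of the unit square, smoothing in the first stage adds a nonnegative term to the variance. They recommended first-stage bandwidths so small that the estimator is nearly a function of the ranks. Omelka, Gijbels & Veraverbeke (2009) reached the same conclusion by simulation. These findings concern particular estimators and particular losses. They leave open whether some other procedure, or some other question about the copula, can profit from the smoothness of the marginals.

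The usual justification of ranks is their invariance under all increasing transformations; see Hoff (2007) for the corresponding notions of sufficiency. A smoothness restriction on the marginals destroys this invariance. Another justification comes from local asymptotic theory (Bickel & Ritov 1997; Hallin & Werker 2003). For Gaussian copulas, Hoff, Niu & Wellner (2014) showed that the rank likelihood carries the semiparametric information, and Segers, van den Akker & Werker (2014) constructed efficient rank estimators. This theory treats a finite-dimensional parameter in a neighbourhood of radius $n^{-1/2}$. It does not cover, for example, the estimation of a copula density or testing against nonparametric alternatives.

We answer the question here in terms of sufficiency, which covers all procedures and all bounded losses at once. For marginal densities with $s$ derivatives and copula densities of Hölder order $\beta$, asymptotic sufficiency of the ranks holds above, and fails below, the threshold
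$$\beta_s=\frac{4s+1}{4s+3}.$$
The positive result is uniform over a nonparametric class, has a polynomial rate, and allows the unbounded densities of the normal, $T$, Clayton and Gumbel copulas. For the two derivatives assumed by Chen & Huang, the threshold is $9/11$. It resembles the smoothness threshold $1/2$ for the equivalence of density estimation and white noise (Nussbaum 1996; Brown & Zhang 1998). We know of no earlier result of this kind for ranks.

Section 2 defines the loss of information. Section 3 states the threshold theorems, and Section 4 draws consequences for the first stage. The longer proofs are in the appendix.

## 2. A MEASURE OF INSUFFICIENCY

Fix $d\ge2$. Let $(X_{i1},\dots,X_{id})$, $i=1,\dots,n$, be independent, with copula $C$ and marginals $F=(F_1,\dots,F_d)$. The sample is equivalent to the pair $(R,O)$, where $R=(R_{il})$ is the array of ranks and $O=(O_1,\dots,O_d)$ lists the order statistics of the $d$ variables. The law $P^R_C$ of $R$ is free of $F$.

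Let $C$ range over a class $\mathcal C$ and $F$ over a class $\mathcal F$. For a prior $\pi$ on $\mathcal F$, let $P_{C,\pi}$ be the law of $(R,O)$ when $F$ is drawn from $\pi$. With $\|P-Q\|=\sup_A|P(A)-Q(A)|$, define
$$\eta_n=\inf_{\pi}\,\inf_{Q}\,\sup_{C\in\mathcal C}\|P_{C,\pi}-P^R_C\otimes Q\|,\tag{1}$$
where $Q$ runs over the Markov kernels from ranks to order statistics. Thus $\eta_n$ is small when, for some way of choosing admissible marginals, the order statistics can be regenerated from the ranks without knowledge of $C$. The definition combines the insufficiency of Le Cam (1974) with the Bayesian elimination of a nuisance parameter, reviewed by Basu (1977). We call the ranks *asymptotically sufficient* if $\eta_n\to0$.

Our positive result uses a simple kernel. Draw $F$ from $\pi$, draw independent samples from $F_1,\dots,F_d$, and arrange them according to $R$. We call the outcome the *reconstructed sample*. Its law is $P_C^R\otimes\nu_\pi$, where $\nu_\pi$ is the law of $O$ under $\pi$ and the independence copula $C_0$. This rearrangement device is due to Iman & Conover (1982). With uniform marginals it underlies the empirical beta copula of Segers, Sibuya & Tsukahara (2017).

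## 3. MAIN RESULTS

Let $s\ge1$ be an integer and write $|f|_s=\int|f|+\max_{0\le q\le s}\sup|f^{(q)}|$. We work under two conditions.

**A1:** The reference densities $f_1^0,\dots,f_d^0$ on $\mathbb R$ have continuous derivatives of orders $0,\dots,s$ that vanish at $\pm\infty$. For a fixed $\varepsilon>0$, the class $\mathcal F$ consists of all $F$ whose densities satisfy $|f_l-f_l^0|_s\le\varepsilon$ for every $l$.

**A2:** A number $\beta\in(0,1]$ and a nonincreasing function $L:(0,1/2]\to(0,\infty)$ are fixed. For a copula density $c$, let $c_l(u,v)$ be its value when the $l$th argument is $u$ and the others are $v$. The class $\mathcal C$ consists of all copulas for which every $c_l(u,\cdot)$ is a positive probability density and
$$\left\{\int\left|\frac{c_l(u,v)-c_l(u',v)}{c_l(x,v)}\right|^4c_l(x,v)\,dv\right\}^{1/4}\le L(\gamma)|u-u'|^\beta$$
for all $l$, all $\gamma$ and all $x,u,u'\in[\gamma,1-\gamma]$.

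A $\beta$-Hölder density bounded away from zero satisfies A2 with a bounded $L$. In general, $L(\gamma)$ may grow arbitrarily fast as $\gamma\to0$. The condition holds with $\beta=1$ if $\partial\log c_l(u,v)/\partial u$ is bounded on each strip $\gamma\le u\le1-\gamma$. Differentiation shows this for the bivariate $T$, Gumbel and Ali–Mikhail–Haq copulas, and for the Clayton copula with positive parameter. It also holds with $\beta=1$ for nonsingular normal copulas, whose conditional laws form a Gaussian location family on the normal scale.

Put
$$\rho^*=\frac1{4s+2}-\frac{1-\beta}{1+\beta},$$
which is positive exactly when $\beta>\beta_s$.

**THEOREM 1.** *Assume A1–A2 with $\beta>\beta_s$, and let $0<\rho<\rho^*$. There are priors $\pi_n$ on $\mathcal F$ such that*
$$\sup_{C\in\mathcal C}\|P_{C,\pi_n}-P_C^R\otimes\nu_{\pi_n}\|=O(n^{-\rho}).\tag{2}$$
*In particular, $\eta_n\to0$. If $L$ is bounded, the priors can be chosen so that $f_l=\{1+o(1)\}f_l^0$, uniformly on $\mathbb R$ and over the support of $\pi_n$.*

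**THEOREM 2.** *Assume A1–A2 with $\beta<\beta_s$. If $\varepsilon$ is small enough, depending only on $f^0_1$, then $\eta_n\to1$.*

Theorem 1 holds however small $\varepsilon$ is. When $L$ is unbounded, its proof uses the freedom that A1 leaves in the far tails of the marginals. The last assertion says that this freedom is not needed when $L$ is bounded.

An informal calculation explains the threshold. A density with $s$ derivatives can imitate sampling fluctuations on about $K=n^{1/(2s+1)}$ cells. Finer fluctuations of the points $F_l(X_{il})$, of size $\Delta=(nK)^{-1/2}$, are recovered by a kernel estimator and are lost in the ranks. However, even with $C$ known, the ranks locate these points only to within about $\delta=n^{-1/(1+\beta)}$. The density that responds to a small displacement is therefore $c$ averaged over a length $\delta$, whose slope is of order $\delta^{\beta-1}$. The information at stake is $n\Delta^2\delta^{2\beta-2}=n^{-2\rho^*}$.

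## 4. CONSEQUENCES FOR THE FIRST STAGE

For a procedure $T$ based on the full sample, let $T^*$ be the same procedure applied to the sample reconstructed with $\pi_n$. It is a randomized function of the ranks.

**COROLLARY 1.** *Assume the conditions of Theorem 1.*

*(i) For every procedure $T$, every loss $\ell$ with values in $[0,1]$ and every $C\in\mathcal C$,*
$$E_C\,\ell(C,T^*)\le\sup_{F\in\mathcal F}E_{C,F}\,\ell(C,T)+O(n^{-\rho}),$$
*where the remainder does not depend on $T$, $\ell$ or $C$.*

*(ii) Give $C$ any prior on $\mathcal C$, and give $F$ the prior $\pi_n$ independently. The expected total variation distance between the posterior of $C$ given the sample and its posterior given the ranks is $O(n^{-\rho})$, uniformly in the prior on $\mathcal C$.*

*Proof.* By (2), the risk of $T^*$ is within $O(n^{-\rho})$ of the $\pi_n$-average of the risk of $T$, which gives (i). The joint laws of $C$ with the original sample and with the reconstructed sample are also within $O(n^{-\rho})$. The expected distance between the corresponding posteriors is at most twice as large. Under the second joint law, the posterior is the one given the ranks. ∎

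The loss and the action space may change with $n$. Part (i) therefore applies to truncated and normalized errors of copula or copula density estimators, to the errors of goodness-of-fit tests, and to the coverage of confidence sets. In all these problems, first-stage smoothing gives no first-order advantage that is uniform over $\mathcal F$. The corollary does not address second-order terms as small as those computed by Chen & Huang.

For rougher copulas, the choice of first stage can decide whether dependence is found at all.

**THEOREM 3.** *Assume A1–A2 with $s\ge2$, $\beta<(2s-1)/(2s+2)$ and $\varepsilon$ small enough. There are copulas $C_n\in\mathcal C$ such that $\|P^R_{C_n}-P^R_{C_0}\|\to0$, while some test of $C_0$ against $C_n$ based on the full sample has both error probabilities tending to zero uniformly over $\mathcal F$.*

Hence $\beta=1$ is the only order for which the conclusion of Corollary 1(i) holds whatever the value of $s$. Two questions remain open. We do not determine the behaviour of $\eta_n$ at $\beta=\beta_s$. Also, Theorem 2 concerns sufficiency and does not itself produce a gap between risks, so we do not know when such a gap exists for the values $\beta\le\beta_s$ not covered by Theorem 3.

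## APPENDIX

We prove Theorem 1 by showing that the order statistics of one variable are nearly independent of their concomitants. Proposition 1 does this away from the tails, with the help of Lemma 1, and Lemma 2 handles the tails. The proofs of Theorems 2 and 3 come last.

We write $x\lesssim y$ if $|x|\le y(\log n)^A$, and $x\ll y$ if $|x|\le yn^{-1/A}$, for some constant $A>0$ and all large $n$. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. Constants never depend on the particular $C\in\mathcal C$ or $F\in\mathcal F$. We use the standard exponential bounds for binomial and gamma variables and for empirical distribution functions. We also use the bound $2e^{-2tx^2}$ on the probability that a beta variable with parameter sum $t$ deviates from its mean by more than $x$ (Marchal & Arbel 2017).

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex, is subadditive over products, and dominates $\|P-Q\|^2$. For random elements $A$ and $B$, let
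$$D(A,B)=\|\mathcal L(A,B)-\mathcal L(A)\otimes\mathcal L(B)\|.$$
Then $D(A,B)\le2E\|\mathcal L(B\mid A)-Q\|$ for every fixed law $Q$.

Consider laws $P_u$, $u\in\mathbb R$, with positive densities $p_u$ such that
$$\|(p_u-p_{u'})/p_x\|_{L^4(P_x)}\le L_0|u-u'|^\beta\quad\text{for all }x,u,u'.\tag{3}$$
We say that $Y$ is *generated from* a vector $u$ if, given $u$, its components are independent with laws $P_{u_i}$. By (3),
$$H^2\Big(\bigotimes_iP_{u_i},\bigotimes_iP_{u_i'}\Big)\le L_0^2\sum_i|u_i-u_i'|^{2\beta}.\tag{4}$$

The first lemma shows that one random shift, shared by a whole block of observations, raises the exponent $2\beta$ in (4) to $2$. Its analytic core is an estimate of the type found by Young (1936).

**LEMMA 1.** *Assume (3) with $\beta>1/2$. Let $t$ have a density $\varphi$ on $\mathbb R$ that vanishes outside $[-1,1]$ and has Lipschitz constant $\Lambda$. Let $x,h,\mu\in\mathbb R^m$, with $h_i\ge0$ and with $h_i>0$ whenever $\mu_i\ne0$. Let $Q_\mu$ be the law of $Y$ generated from $x+th+\mu$. If $\alpha=L_0\max_i(h_i+|\mu_i|)^\beta$ satisfies $m\alpha^2\le1$, then*
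$$H^2(Q_\mu,Q_0)\le A_\beta\Lambda^2L_0^2\sum_{i:\,\mu_i\ne0}\mu_i^2h_i^{2\beta-2},$$
*where $A_\beta$ depends only on $\beta$.*

*Proof of Lemma 1.* Norms and expectations refer to $P=\bigotimes P_{x_i}$, and $A_\beta$ may change from line to line. Put $g_i(z)=p_{x_i+z}(Y_i)/p_{x_i}(Y_i)-1$. These variables are centred and independent across $i$, and the density of $Q_\mu$ relative to $P$ is
$$q_\mu=\int\prod_i\{1+g_i(h_it+\mu_i)\}\varphi(t)\,dt.$$
If $|u-x_i|\le h_i$, then (3) gives $\int(p_{x_i}/p_u)^2dP_{x_i}=\int(p_{x_i}/p_u)^3dP_u\le1+4\alpha^2$. Jensen's inequality yields $Eq_0^{-2}\le e^4$, whence
$$H^2(Q_\mu,Q_0)\le E\{(q_\mu-q_0)^2/q_0\}\le e^2\|q_\mu-q_0\|_4^2.\tag{5}$$

Expand $q_\mu-q_0=\sum_Sf_S$ over nonempty $S\subset\{1,\dots,m\}$, where
$$f_S=\int\Big\{\prod_{i\in S}g_i(h_it+\mu_i)-\prod_{i\in S}g_i(h_it)\Big\}\varphi(t)\,dt.$$
If $E(Z'\mid Z)=0$, expanding the fourth power shows that $\|Z+Z'\|_4^2\le\|Z\|_4^2+4\|Z'\|_4^2$. Applying this to one coordinate at a time gives
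$$\|q_\mu-q_0\|_4^2\le\sum_S4^{|S|}\|f_S\|_4^2.\tag{6}$$

By telescoping, $f_S$ is a sum, over $i\in S$ with $\mu_i\neq0$, of terms $\Psi(\mu_i/h_i)-\Psi(0)$, where
$$\Psi(\tau)=\int g_i\{h_i(t+\tau)\}\Phi(t)\,dt,\qquad
\Phi(t)=\varphi(t)\prod_{j\in S,\,j<i}g_j(h_jt+\mu_j)\prod_{j\in S,\,j>i}g_j(h_jt).$$
The function $\Phi$ is independent of $Y_i$ and vanishes outside $[-1,1]$. In $L^4$ it is bounded by $\Lambda\alpha^{|S|-1}$ and is $\beta$-Hölder with constant $2|S|\Lambda\alpha^{|S|-1}$. Put $B=|S|\Lambda L_0h_i^\beta\alpha^{|S|-1}$. Then $\|\Psi(\tau)-\Psi(0)\|_4\le2B|\tau|^\beta$, and
$$\Psi(2\tau)-2\Psi(\tau)+\Psi(0)=\int[g_i\{h_i(t+\tau)\}-g_i(h_it)]\{\Phi(t-\tau)-\Phi(t)\}\,dt$$
has norm at most $8B|\tau|^{2\beta}$. Hence $\psi(\tau)=\|\Psi(\tau)-\Psi(0)\|_4/|\tau|$ satisfies $\psi(\tau)\le\psi(2\tau)+4B|\tau|^{2\beta-1}$, and $\psi(\tau)\le2B$ for $|\tau|\ge1$. Since $2\beta>1$, iteration gives $\psi\le A_\beta B$ everywhere. Therefore
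$$\|f_S\|_4^2\le A_\beta\Lambda^2L_0^2|S|^3\alpha^{2(|S|-1)}\sum_{i\in S,\ \mu_i\ne0}\mu_i^2h_i^{2\beta-2}.$$
Each $i$ belongs to at most $m^{j-1}/(j-1)!$ sets of size $j$, and $\sum_j4^jj^3/(j-1)!<\infty$. The lemma follows from (5) and (6). ∎

**PROPOSITION 1.** *Let $\beta>\beta_s$ and $0<\rho<\rho^*$. There are priors $\Pi_n$ on distributions $G$ on $[0,1]$ with smooth densities $g$, having the following properties.*

*(i) Uniformly over the support of $\Pi_n$, $\max_{q\le s}\sup|(g-1)^{(q)}|\to0$.*

*(ii) Let $n/2\le N\le n$ and $G\sim\Pi_n$. Let $Z=(Z_{(1)},\dots,Z_{(N)})$ be an ordered sample from $G$, and let $Y$ be generated from $(G(Z_{(i)}))_{i\le N}$. Then $D(Z,Y)=O(n^{-\rho})$, uniformly in $N$ and in the families satisfying (3) with a given $L_0$.*

*Proof of Proposition 1.* We smooth a finite Pólya tree (Ferguson 1974) and compare its posterior with the Bayesian bootstrap of Rubin (1981). The comparison proceeds split by split, as in the multiresolution method of Brown, Carter, Low & Zhang (2004).

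*Step 1: the prior.* Choose $k=2^j\asymp n^{\kappa_0}$ and $K=2^J\asymp n^{\kappa}$, where $\kappa_0>(1-\beta)/(1+\beta)$, $\kappa<1/(2s+1)$ and $\kappa/2-\kappa_0>\rho$. Then
$$n^{1-\beta}\ll k^{1+\beta},\qquad kK^{-1/2}\ll n^{-\rho}.\tag{7}$$
Put $a=n/K$ and $\Delta=(nK)^{-1/2}$.

Index the nodes of a binary tree of depth $J$ by words $e$. Splits $\theta_e\in(0,1)$ define masses by $w_\emptyset=1$, $w_{e0}=w_e\theta_e$ and $w_{e1}=w_e(1-\theta_e)$. Denote the masses of the leaves, from left to right, by $w_r$ for $r=1,\dots,K$, and put $W_r=\sum_{q\le r}w_q$.

Convolve the uniform density on $[(r-1)/K,r/K]$ with a fixed symmetric $C^\infty$ density rescaled to $[-1/K,1/K]$, and reflect the result at $0$ and $1$. This gives a density $b_r$ on $[0,1]$, with distribution function $B_r$. It vanishes outside $[(r-2)/K,(r+1)/K]$, its $q$th derivative is $O(K^{q+1})$, and $\sum_rb_r=K$.

Let the $\theta_e$ be independent $\mathrm{Beta}(a,a)$ variables, and set $G=\sum_rw_rB_r$. Outside a negligible event, $\theta_e-1/2\lesssim a^{-1/2}$ for all $e$. Then $w_r-1/K\lesssim\Delta$, and
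$$\max_{q\le s}\sup|(g-1)^{(q)}|\lesssim K^{s+1}\Delta\ll1.$$
We obtain $\Pi_n$ by conditioning on these bounds for the splits, which proves (i). The conditioning has a negligible effect on $D(Z,Y)$, so we omit it in proving (ii).

*Step 2: the posterior.* Generate each observation by drawing a label $r$ with probability $w_r$ and then a point from $b_r$. Let $\mathcal D$ consist of the points and their labels. Let $N_e$ count the labels under node $e$, and put $M_r=\sum_{q\le r}N_q$, summing over leaves. Outside a negligible event, for all $r$ and $i$,
$$\frac{N_r}N-\frac1K\lesssim\Delta,\qquad\sum_q\frac{N_q}NB_q(Z_{(i)})-\frac iN\lesssim\Delta.\tag{8}$$
For the second bound, note that at any point at most three of the $B_q$ differ from the empirical distribution functions of their subsamples, and each differs by $\lesssim a^{-1/2}$.

Fix $\mathcal D$ satisfying (8), so that $\hat\theta_e=N_{e0}/N_e$ obeys $\hat\theta_e-1/2\lesssim a^{-1/2}$. Given $\mathcal D$, the splits are independent $\mathrm{Beta}(N_{e0}+a,N_{e1}+a)$ variables, and $Y$ is generated from
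$$U_i=\sum_qw_qB_q(Z_{(i)}).$$

Let $U'$ be the vector of partial sums of a $\mathrm{Dirichlet}(1,\dots,1)$ vector of length $N$, and let $Q$ be the law of $Y$ generated from $U'$. This law does not involve $\mathcal D$. By (7), it suffices to prove
$$\|\mathcal L(Y\mid\mathcal D)-Q\|\lesssim kK^{-1/2}.\tag{9}$$

Define $r(i)$ by $M_{r(i)-1}<i\le M_{r(i)}$. Grouping the Dirichlet coordinates according to the leaves gives
$$U_i'=W'_{r(i)-1}+w'_{r(i)}T_i.$$
Here the primed masses come from independent splits $\theta_e'\sim\mathrm{Beta}(N_{e0},N_{e1})$. The $T_i$ are normalized partial sums within the leaves and are independent of these splits.

*Step 3: coupling the splits.* Suppose first that $|e|\le j$. The laws of $\theta_e$ and $\theta'_e$ both put all but negligible mass within $N_e^{-1/2}\log n$ of $\hat\theta_e$. Their log density ratio is $a\log\{\theta(1-\theta)\}$ plus a constant, and its derivative on this interval is $\lesssim a^{1/2}$. Their squared Hellinger distance is therefore $\lesssim a/N_e\lesssim k/K$. There are fewer than $2k$ such nodes. At a cost $\lesssim kK^{-1/2}$ in (9), we may thus take $\theta_e=\theta_e'$ whenever $|e|\le j$.

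For $|e|=j$, write the common split as $\hat\theta_e+\sigma t_e$, with $\sigma=(k/n)^{1/2}\log n$. Multiply the density of $t_e$ by the piecewise linear function that equals $1$ on $[-1/2,1/2]$ and $0$ outside $[-1,1]$, and renormalize. This has negligible cost. The original density has logarithmic derivative $\lesssim N_e\sigma^2\lesssim1$ on $[-1,1]$, so it is itself $\lesssim1$ there. Hence the new density has Lipschitz constant $\lesssim1$.

For $|e|>j$, take independent gamma variables $\Gamma_0,\Gamma_1,A_0,A_1$ with shapes $N_{e0},N_{e1},a,a$, and set
$$\theta_e'=\frac{\Gamma_0}{\Gamma_0+\Gamma_1},\qquad\theta_e=\frac{\Gamma_0+A_0}{\Gamma_0+\Gamma_1+A_0+A_1}.$$
Let $\mathcal E$ collect all variables of the coupling other than $t=(t_e)_{|e|=j}$. Outside a negligible set of values of $\mathcal E$, and for every $t\in[-1,1]^k$, all splits are within $\lesssim a^{-1/2}$ of $1/2$, all $T_i$ are within $\lesssim a^{-1/2}$ of their means, and
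$$\theta_e-\theta_e'=\frac{A_0-(A_0+A_1)\theta_e'}{\Gamma_0+\Gamma_1+A_0+A_1}\lesssim2^{|e|}\Delta\qquad(|e|>j).\tag{10}$$
Fix such a value of $\mathcal E$.

*Step 4: the coupled vectors are close.* The sum $W_r$ depends on at most one split at each depth, and $|\partial W_r/\partial\theta_e|\le w_e$. So (10) gives $W_r-W_r'\lesssim\Delta$. Moreover, both $w_r$ and $w_r'$ are within $\lesssim\Delta$ of $N_r/N$.

Let $r=r(i)$. The supports of the $b_q$ force $(r-2)/K\le Z_{(i)}\le(r+1)/K$. Hence $B_q(Z_{(i)})$ equals $1$ for $q\le r-3$ and $0$ for $q\ge r+3$. Using (8) for $U_i$ and the bound on $T_i$ for $U_i'$, we obtain
$$U_i-\frac iN-\Big(W_r-\frac{M_r}N\Big)\lesssim\Delta,\qquad U_i'-\frac iN-\Big(W_r'-\frac{M_r}N\Big)\lesssim\Delta.$$
Thus $U_i-U_i'\lesssim\Delta$ for all $i$ and $t$.

*Step 5: averaging over $t$.* For $|e|=j$, call the indices $i$ whose leaf $r(i)$ lies under $e$ a *block*. Let $[y_e,y_e+w_e]$ be the mass interval of node $e$. It is common to both constructions and is free of $t$. According as $r(i)$ lies under $e0$ or $e1$,
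$$U_i'=y_e+w_e\theta_e\lambda_i'\qquad\text{or}\qquad U_i'=y_e+w_e-w_e(1-\theta_e)\lambda_i',\tag{11}$$
where $\lambda_i'\in[0,1]$ is free of $t$. In both cases $U_i'=x_i+h_it_e$, with $x_i$ free of $t$ and $h_i=\sigma w_e\lambda_i'$.

Call $i$ *interior* if the leaves $r(i)-3,\dots,r(i)+3$ lie under one node of depth $j+1$. There are $O(nk/K)$ other indices, and for them we put $\mu_i=0$. For interior $i$, formula (11) also holds for $U_i$, with a different coefficient $\lambda_i$ that is free of $t$. Hence $U_i-U_i'=\mu_i\{1+O(\sigma)\}$, where $\mu_i\lesssim\Delta$ is the difference at $t=0$. By (4), replacing every $U_i$ by $x_i+h_it_e+\mu_i$ changes the law of $Y$ by a squared Hellinger distance
$$\lesssim n(\sigma\Delta)^{2\beta}+\frac{nk}K\Delta^{2\beta}\lesssim n^{1-2\beta}\Big(\frac kK\Big)^\beta+\frac{n^{1-\beta}k}{K^{1+\beta}}\lesssim\frac{k^2}K.$$
The last inequality uses (7), $\beta>1/2$ and $K^{1-\beta}\le n^{(1-\beta)/2}\le k$.

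After this replacement the blocks are independent. Lemma 1 applies to each, because $m\alpha^2\lesssim(n/k)(nk)^{-\beta}\ll1$. An interior index whose leaf is the $q$th from the nearer end of its block has $h_i\asymp\sigma q/K$. Removing the shifts $\mu_i$ therefore costs a squared Hellinger distance
$$\lesssim\Delta^2\,\frac{nk}K\sum_{q\le K/k}\Big(\frac{\sigma q}K\Big)^{2\beta-2}\lesssim\frac{(nk)^{1-\beta}}K\lesssim\frac{k^2}K.$$
What remains is $Y$ generated from $U'$. Averaging over $\mathcal E$ proves (9). ∎

The next lemma is a version of the known reduction to order-invariant rules by Ramsey's theorem; see Moran, Snir & Manber (1985).

**LEMMA 2.** *For every integer $M$ and every $\eta>0$, there is a random strictly increasing map $T:\{1,\dots,M\}\to\mathbb N$ such that $\|\mathcal L\{T(A)\}-\mathcal L\{T(B)\}\|\le\eta$ for all subsets $A,B$ of equal size.*

*Proof of Lemma 2.* Consider maps into $\{1,\dots,M'\}$. The sum of the distances over all pairs $(A,B)$ of equal size is the maximum of
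$$E\sum_{A,B}[h_{A,B}\{T(A)\}-h_{A,B}\{T(B)\}]$$
over families of $[0,1]$-valued functions $h_{A,B}$. By the minimax theorem, it suffices to find, for each family, one map $T$ for which the sum is at most $\eta$.

Colour each subset of $\{1,\dots,M'\}$ by the values of all the $h_{A,B}$, rounded down to multiples of $4^{-M}\eta$. The number of colours does not depend on $M'$. For large $M'$, Ramsey's theorem, applied for the sizes $1,\dots,M$ in turn, gives an $M$-element set whose subsets of equal size have equal colour. Let $T$ enumerate that set. ∎

*Proof of Theorem 1.* We take $F_1,\dots,F_d$ independent under $\pi_n$. Fix $l$, sort the observations by their $l$th coordinate, and let $Y$ list their other coordinates on the uniform scale. Then $Y$ is generated from $U=F_l(O_l)$, with $p_u=c_l(u,\cdot)$.

The ranks and the remaining order statistics are functions of $Y$, the $l$th column of $R$, and the other marginals. The last two are jointly independent of $(O_l,Y)$. Separating $O_1,\dots,O_d$ in turn, we see that (2) follows once we find, for each $l$, a prior on $F_l$ with
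$$D(O_l,Y)=O(n^{-\rho}).\tag{12}$$

If $L$ is bounded, take $F_l=G\circ F_l^0$ with $G\sim\Pi_n$. Its density $g(F_l^0)f_l^0$ satisfies the requirements on the marginals for large $n$, by Proposition 1(i) and the chain rule. In $p_u$, replace $u$ by the nearest point of $[n^{-3},1-n^{-3}]$. This changes the joint law by at most $2n^{-2}$ and gives a family satisfying (3). Proposition 1(ii) yields (12).

For general $L$, a smooth cutoff of $f_l^0$ gives a compactly supported density $f^1$, with distribution function $F^1$, such that $|f^1-f_l^0|_s\le\varepsilon/2$. Let $b$ be a $C^\infty$ density supported in $[0,1]$, and put
$$f_+(x)=M^{-1}\sum_{q=1}^Mb\{x-x_0-T(q)\}.$$
Here $T$ comes from Lemma 2 with $\eta=1/n$, the interval $[-x_0,x_0]$ contains the support of $f^1$, and $M$ is chosen below. Let $f_-$ be the mirror image of an independent copy of $f_+$. Take
$$f_l=v_0f_-+v_1\,g(F^1)f^1+v_2f_+,$$
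where $G\sim\Pi_n$, the weights $v_0$ and $v_2$ are uniform on $[\gamma,2\gamma]$, all these choices are independent, and $v_1=1-v_0-v_2$. For a small fixed $\gamma<1/8$ and large $n$, we have $|f_l-f_l^0|_s\le\varepsilon$.

Let $\mathbf N=(N_0,N_1,N_2)$ count the observations in the three components. Given $(v,\mathbf N)$, the three groups, with their concomitants, are independent. Outside a negligible event $N_1\ge n/2$, and Proposition 1 applies to the middle group with $L_0=L(\gamma)$. The family used is $p_{v_0+v_1u}$ for $u\in[0,1]$, extended as a constant on each side.

In the right group, each index $q$ confines the corresponding $U_i$ to an interval of length at most $1/M$. Choose $M\ge n^3$ so large that $n^{1/2}L(n^{-3})M^{-\beta}\le1/n$. With probability $1-O(1/n)$, the indices are distinct and all $U_i$ lie in $[2n^{-3},1-2n^{-3}]$. By (4), replacing the $U_i$ by the midpoints of their intervals then costs $O(1/n)$. After this replacement, the observations and their concomitants are independent given the set $A$ of indices. By Lemma 2, the law of the observations given $A$ is within $1/n$ of a law that depends only on $|A|$. So the dependence within this group is $O(1/n)$, and the left group is treated in the same way.

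Thus $O_l$ and $Y$ are within $O(n^{-\rho})$ of being independent given $(v,\mathbf N)$. The conditional law of $O_l$ depends only on $\mathbf N$, so
$$D(O_l,Y)\le D(\mathbf N,Y)+O(n^{-\rho}).$$

Given $\mathbf N$, the law of $v$ is $\mathrm{Dirichlet}(N_0+1,N_1+1,N_2+1)$ restricted to $v_0,v_2\in[\gamma,2\gamma]$. Except with probability $\lesssim n^{-1/2}$, both $N_0/n$ and $N_2/n$ lie in that interval at distance more than $n^{-1/2}\log n$ from its ends, and the restriction is then negligible. Without the restriction, the $n+1$ spacings of $U$ are Dirichlet with all parameters equal to $1$, except for a $2$ in positions $N_0+1$ and $N_0+N_1+1$.

We couple this vector with ordinary uniform order statistics. Group the spacings into runs of lengths $N_0$, $N_1+1$ and $N_2$. The totals of the runs are Dirichlet with parameters $(N_0,N_1+3,N_2)$ in one case and $(N_0,N_1+1,N_2)$ in the other. The density ratio is proportional to the square of the middle total, so the totals can be made equal with probability $1-O(n^{-1/2})$. The proportions within the runs are independent of the totals. They can be made equal in the outer runs. In the middle run, we represent them by common exponential variables, adding one more exponential at each end in the first case.

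Hence, except with probability $\lesssim n^{-1/2}$, the two vectors agree in the outer groups, while their middle coordinates lie in $[\gamma/2,1-\gamma/2]$ and differ by $\lesssim1/n$. The law of the second vector is free of $\mathbf N$, so (4) gives $D(\mathbf N,Y)\lesssim n^{1/2-\beta}$. Since $\beta-1/2>3/14>1/6>\rho$, this proves (12). ∎

*Proof of Theorem 2.* We build copulas whose mixture cannot be distinguished from independence. For almost all of them, a kernel estimator of $F_1$ reveals a dependence between $O_1$ and $R$.

For small $\varepsilon$, there are a compact interval $I$ and numbers $u_0<u_1$ such that, uniformly over $\mathcal F$, the density $f_1$ is bounded away from zero on $I$ and $F_1(I)$ contains a fixed neighbourhood of $[u_0,u_1]$.

*Step 1: the copulas.* The class $\mathcal C$ shrinks as $\beta$ grows, so we may take $\beta$ as close to $\beta_s$ as we wish. For a small $\iota>0$, choose integers
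$$p\asymp n^{\beta/(1+\beta)+\iota},\qquad q\asymp n^{2s/(2s+1)-\iota},\qquad m\asymp n^{2\beta/(1+\beta)}.$$
At $\beta=\beta_s$ and $\iota=0$, the exponents are $4s+1$, $8s$ and $8s+2$, each divided by $8s+4$. We may therefore assume that $p\ll q\ll m\ll n$, that $p$ is even, that $4p$ divides $q$ and that $q$ divides $m$. Put $\delta=p/n$, $\Delta=q^{1/2}/n$ and $\alpha=a_0\delta^\beta$, with a small constant $a_0>0$. For small $\iota$,
$$\frac{m^{1/2}}n\ll\delta,\qquad1\ll m\alpha^2,\qquad n^2\alpha^4\delta\ll1,\qquad n^{1/2}\ll\frac{n\alpha\Delta}\delta.\tag{13}$$
The third relation uses $\beta>1/2$, and the fourth uses $\beta<\beta_s$.

Let $\chi\neq0$ be a $C^\infty$ function supported in $[1/4,3/4]$, with integral zero. For signs $\omega=(\omega_r)$, define
$$g(u)=\sum_{0\le r<\lfloor1/\delta\rfloor}\omega_r\chi(u/\delta-r),\qquad c_\omega(z_1,\dots,z_d)=1+\alpha g(z_1)(2z_2-1).$$
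For small $a_0$, these are densities of copulas $C_\omega\in\mathcal C$.

Give $\omega$ the uniform distribution. With known marginals, the usual computation for random signs (Ingster & Suslina 2003) bounds the second moment of the mixture likelihood ratio against $C_0$ by
$$E\Big(1+\tfrac13\alpha^2\delta\|\chi\|_2^2\sum_r\omega_r\omega_r'\Big)^n\le\exp\{O(n^2\alpha^4\delta)\}\to1,$$
where $\omega'$ is an independent copy of $\omega$. Consequently, uniformly in $\pi$,
$$\|E_\omega P_{C_\omega,\pi}-P^R_{C_0}\otimes\nu_\pi\|\to0.\tag{14}$$

Call $\omega$ *typical* if the average of $\omega_r\omega_{r+h}$ over any $m/p$ consecutive values of $r$ is at most $1/2$ in absolute value, for every lag $h\ne0$. For a fixed lag these products are independent signs. By Hoeffding's inequality, the proportion of typical $\omega$ tends to one. In Steps 2–4, we fix a typical $\omega$. All bounds there hold with probability tending to one, uniformly in such $\omega$ and in $F$.

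*Step 2: locating the observations from the ranks.* Let $U_1<\dots<U_n$ be the first coordinates on the uniform scale, and let $V_i$ be the accompanying second coordinates. Put $\xi_i=U_i-i/n$ and $\xi_0=0$. The exponential representation of uniform spacings gives
$$\xi_i-\xi_{i'}\lesssim|i-i'|^{1/2}/n\quad\text{for all }i,i'.\tag{15}$$
Given $U$, the variables $y_i=3(2V_i-1)$ are independent with means $\alpha g(U_i)$.

Let $\hat V_i$ be the normalized rank of $V_i$ among the $V_{i'}$ with $i'$ of the same parity as $i$, and put $\hat y_i=3(2\hat V_i-1)$. These are functions of $R$. The average of $g(U_i)$ over all $i$ is $\lesssim n^{-1/2}$, and by (15) the average over either parity differs from it by $\lesssim1/p$. Given $U$, the distribution function of $V_i$ is $v+\alpha g(U_i)(v^2-v)$. Since $\alpha/p\le n^{-1/2}$, it follows that
$$\max_i|\hat y_i-y_i|\lesssim n^{-1/2}.\tag{16}$$

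Divide $n'\asymp n$ consecutive indices in $[nu_0,nu_1]$ into *windows* of length $m$. For a window $W$, let $\hat\tau_W$ maximize
$$\Lambda_W(\tau)=\frac2{m\alpha}\sum_{i\in W,\ i\text{ odd}}\hat y_i\,g(i/n+\tau)$$
over $\tau\in n^{-1}\mathbb Z$ with $|\tau|\le n^{-1/3}$. Let $\xi_W$ be the value of $\xi_i$ at the first index of $W$, and write $\tau-\xi_W=\delta(h+z)$, with $h$ an integer and $|z|\le1/2$.

By (13), (15), (16) and Hoeffding's inequality, replacing $\hat y_i$ by $\alpha g(i/n+\xi_W)$ changes $\Lambda_W(\tau)$ by $\ll1$, uniformly in $W$ and $\tau$. Up to $O(1/p+p/m)$, the resulting Riemann sum is
$$\Gamma(z)=\int\chi(x)\chi(x+z)\,dx$$
times an average of $\omega_r\omega_{r+h}$ over $m/p$ consecutive $r$. For $h\ne0$, this product is at most $\Gamma(0)/2$. For $h=0$ it is $\Gamma(z)$, and $\Gamma(0)-\Gamma(z)=\tfrac12\|\chi-\chi(\cdot+z)\|_2^2$ is at least a positive multiple of $z^2$. Some grid point lies within $1/n$ of $\xi_W$. Hence
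$$\hat\tau_W-\xi_i\ll\delta\quad\text{for all }W\text{ and }i\in W.\tag{17}$$

*Step 3: a rank statistic for the fine fluctuations.* Divide the windows into *cells* $I_j$ of length $q$. Let $w_i$ equal $1,-1,-1,1$ on the four quarters of each cell, so that $\sum_{I_j}w_i=\sum_{I_j}iw_i=0$. For $I_j\subset W$, put
$$\zeta_j=\sum_{i\in I_j}w_iU_i,\qquad T_j=\sum_{i\in I_j,\ i\text{ even}}w_i\,\delta g'(i/n+\hat\tau_W)\,\hat y_i.$$
Let $a_1=\tfrac12\int\chi'^2$. We claim that, for any signs $\sigma_j$ that are conditionally independent of $V$ given $U$,
$$\frac\delta\alpha\sum_j\sigma_jT_j=a_1\sum_j\sigma_j\zeta_j+o_p(n\Delta).\tag{18}$$

By (16), replacing $\hat y_i$ by $y_i$ in the sums $T_j$ changes $\sum\sigma_jT_j$ by $\lesssim n^{1/2}$. The $\hat\tau_W$ depend only on the $V_i$ with odd index. Conditioning on these, on $U$ and on the signs shows that replacing $y_i$ by $\alpha g(U_i)$ costs a further $O_p(n^{1/2})$. Both errors are admissible by (13).

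Within a cell, let $\xi$ be the first value of $\xi_i$, and put $x_i=i/n+\xi$. Then
$$g(U_i)=g(x_i)+g'(x_i)(\xi_i-\xi)+\text{a term}\lesssim\Delta^2/\delta^2,$$
and the last term is $\ll\Delta/\delta$. By (17) and the support of $\chi$, the product $g'(i/n+\hat\tau_W)g(x_i)$ involves the signs only through $\omega_r^2=1$. It has period $p$ in $i$, so its contributions from the four quarters cancel.

Likewise $\delta^2g'(i/n+\hat\tau_W)g'(x_i)$ has period $p$, and its sum over the even indices of a period differs from $a_1p$ by $\ll p$. Over one period, $\xi_i$ varies by $\lesssim p^{1/2}/n\ll\Delta$. Since $\zeta_j=\sum_{I_j}w_i(\xi_i-\xi)$, the linear term contributes $a_1\sigma_j\zeta_j$ to the left side of (18), with an error $\ll q\Delta$. Summing over the cells proves (18).

*Step 4: the same fluctuations from the order statistics.* Let $\hat f$ be a kernel estimator of $f_1$, with bandwidth $n^{-1/(2s+1)}$ and a Lipschitz, compactly supported kernel of order $s$. Let $\hat F$ be its integral. Taylor's formula and Bernstein's inequality give the standard bound $\sup_I|\hat f-f_1|\lesssim n^{-s/(2s+1)}$. Put $\hat\zeta_j=\sum_{I_j}w_i\hat F(X_{(i)1})$, a function of $O_1$. The weights sum to zero, $f_1$ is bounded below on $I$, and the $U_i$ of a cell span a length $O(q/n)$. Hence
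$$\hat\zeta_j-\zeta_j\lesssim q\,(q/n)\,n^{-s/(2s+1)}\ll q\Delta.$$
Take $\sigma_j$ to be the sign of $\hat\zeta_j$.

In the exponential representation of $U$, the $\zeta_j$ have a common denominator $n\{1+o_p(1)\}$. Their numerators are independent, identically distributed and centred. They are asymptotically normal, with variance $\{1+o(1)\}q^3/48$. So $\sum_j|\zeta_j|=\{a_2+o_p(1)\}n'\Delta$, where $a_2=(24\pi)^{-1/2}$.

Under $P_{C_\omega,\pi}$, it follows that $\sum_j\sigma_j\zeta_j=\{a_2+o_p(1)\}n'\Delta$. Under $P^R_{C_\omega}\otimes\nu_\pi$, the signs are independent of the sample that produced the ranks, so $\sum_j\sigma_j\zeta_j=O_p\{(nq)^{1/2}\Delta\}=o_p(n\Delta)$. Equation (18) applies in both cases. The event
$$\mathcal A_\omega=\Big\{\frac\delta\alpha\sum_j\sigma_jT_j>\tfrac12a_1a_2n'\Delta\Big\}$$
therefore satisfies, uniformly in $\pi$ and in typical $\omega$,
$$P_{C_\omega,\pi}(\mathcal A_\omega)\to1,\qquad(P^R_{C_\omega}\otimes\nu_\pi)(\mathcal A_\omega)\to0.\tag{19}$$

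*Step 5: arbitrary kernels.* Let $Q$ be any kernel and fix $A>1$. For each rank array $r$, the Hahn decomposition gives a set $B_r$ on which $Q(r,\cdot)\ge A\nu_\pi$ and off which $Q(r,\cdot)\le A\nu_\pi$. Then $\nu_\pi(B_r)\le1/A$. By (14), the event $B=\{O\in B_R\}$ has $E_\omega P_{C_\omega,\pi}(B)\le1/A+o(1)$. Evaluating the two laws on $\mathcal A_\omega\setminus B$ and using (19), we get
$$E_\omega\|P_{C_\omega,\pi}-P^R_{C_\omega}\otimes Q\|\ge1-1/A-o(1),$$
uniformly in $\pi$ and $Q$. Since $A$ is arbitrary, $\eta_n\to1$. ∎

*Proof of Theorem 3.* By increasing $\beta$, we may assume $\beta>1/4$. The hypothesis then allows an integer $m\asymp n^\kappa$ with
$$\frac3{2+4\beta}<\kappa<\min\Big\{1,\frac1{2\beta+1/(s+1)}\Big\}.$$
Put $\alpha=a_0m^{-\beta}$, and let $C_n$ have density $1+\alpha\cos(2\pi mz_1)(2z_2-1)$. For small $a_0$, it belongs to $\mathcal C$.

*Rank tests.* Define $U$ and $V$ as in the preceding proof. The ranks are a function of $V$ and of independent variables that have the same law under both hypotheses. With $U'$ an independent copy of $U$, the second moment of the likelihood ratio of $V$ under $C_0$ is at most $Ee^{S_n}$, where
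$$S_N=\frac{\alpha^2}3\sum_{j\le N}\cos(2\pi mU_j)\cos(2\pi mU_j').$$
By the Cauchy–Schwarz inequality and the symmetry $u\mapsto1-u$, it suffices to show that $E|e^{2S_N}-1|\to0$ for $N\le\lceil n/2\rceil$.

Relative to the first $N$ points of a Poisson process of rate $n$, the vector $(U_1,\dots,U_N)$ has density
$$\Pr[\mathrm{Poisson}\{n(1-u_N)\}=n-N]\,/\,\Pr\{\mathrm{Poisson}(n)=n\}$$
on $u_N<1$. This is bounded by Stirling's formula. We may therefore take $U$ and $U'$ to be independent Poisson processes.

Put $h=2\pi m/n$ and $z_j=\exp\{2\pi\mathrm im(U_j\pm U_j')\}$, with $z_0=1$. For either sign, $E(z_j\mid\text{past})=\lambda z_{j-1}$, where $|\lambda|=(1+h^2)^{-1}$. Also
$$(1-\lambda)\sum_{j\le N}z_j=\sum_{j\le N}(z_j-\lambda z_{j-1})+\lambda(1-z_N).$$
The martingale differences on the right are bounded by $2$ and have conditional variance at most $2h^2$. Moreover $|1-\lambda|\ge h^2/2$ for large $n$. So $S_N$ is $O(\alpha^2/h^2)$ plus a real martingale with increments $O(\alpha^2/h^2)$ and total conditional variance $O(n\alpha^4/h^2)$. These bounds tend to zero, because $\kappa>3/(2+4\beta)\ge1/(1+\beta)$. Hence $Ee^{xS_N}\to1$ for every fixed $x$, and $E(e^{2S_N}-1)^2\to0$, as required.

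*A test based on the full sample.* Let $I$ be the interval in the proof of Theorem 2. The restrictions of the admissible $F_1$ to $I$ have $s+1$ uniformly bounded derivatives. For any fixed $b>0$, they have a net $\mathcal N$ of mesh $b/m$ in the supremum norm with $\log|\mathcal N|=O(m^{1/(s+1)})$; see van der Vaart & Wellner (1996, Theorem 2.7.1). Define
$$T=\max_{G\in\mathcal N}\sum_{i=1}^n1(X_{i1}\in I)\cos\{2\pi mG(X_{i1})\}\,(2R_{i2}/n-1).$$
Replacing $R_{i2}/n$ by $F_2(X_{i2})$ changes $T$ by $O_p(n^{1/2})$.

Under $C_0$, Hoeffding's inequality and a union bound give $T=O_p\{(nm^{1/(s+1)})^{1/2}\}=o_p(n\alpha)$. Under $C_n$, after the replacement, the sum for the net point nearest to $F_1$ has variance at most $n$ and mean at least
$$\frac{n\alpha}3\int_{F_1(I)}\{\cos^2(2\pi mu)-2\pi b\}\,du.$$
For small $b$ and large $n$, this exceeds $a_3n\alpha$ for some $a_3>0$. All these bounds are uniform over $\mathcal F$. The test that rejects $C_0$ when $T>a_3n\alpha/2$ has the stated property. ∎
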